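# A Short Proof of the Bias–Regret Bound for Heuristic Blending

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the finite-sample guarantee for Heuristic Blending (HUBL) with pessimistic value iteration. The proof applies one telescoping identity to the last value iterate. Its only outside tools are the Hoeffding and Chernoff inequalities.

The argument also exposes an error in the published statement. The bias bound is correct, but the regret bound needs an extra factor $\kappa$. This factor equals one unless blending shortens the horizon by a ratio that is large relative to the number of states. We prove the bound with this factor and show that the factor is necessary. We also show that a change of initialization yields the published bound for all parameter values.

## 1 Introduction

Offline reinforcement learning (RL) has to produce a policy from logged transitions alone. Many methods do so by bootstrapping, which lets estimation errors accumulate over the horizon. HUBL (Geng et al., 2024) shortens that horizon by substituting a heuristic for a fraction $\lambda$ of each bootstrapped value.

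Geng et al. split the suboptimality of the learned policy into a bias and a regret. Their main theorem (their Theorem 2) bounds both terms when the base learner is value iteration with lower confidence bounds (VI-LCB). Their analysis has twelve lemmas and imports its statistical estimates from Rashidinejad et al. (2021). It shows that the learned policy remains in the data support, and it introduces occupancy measures for a reshaped MDP. It then applies a regret bound twice, once from an initial distribution that depends on the learned policy.

In this work, we avoid these steps by never evaluating the learned policy in the reshaped MDP. The last iterate $V_T$ is a lower bound on that policy's *true* value, up to the amount by which $V_T$ falls below the heuristic on the data support. It remains only to bound $V_T$ from below, and one recursion does so along both the optimal policy and the behavior policy. The complete proof has three short lemmas (Appendices A and B).

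The published regret bound cannot be proved in every regime, because it is false in some. We establish the following:

- For the original algorithm, the published bounds hold with an explicit factor $\kappa\ge1$ in the regret rate (Theorem 2). When $\kappa=1$, this is the published theorem.
- Whenever $\kappa>1$, an example with two actions shows that the factor is necessary (Proposition 3).
- With a different initialization, the published bounds hold for all parameters (Theorem 4).

The proof of Theorem 2 does not use the other two results.

## 2 Related Work

**RL with heuristics.** Cheng et al. (2021) introduced a bias–regret decomposition for heuristic-guided online RL. They also observed that it helps for the heuristic to lie below the reshaped optimal value. Geng et al. (2024) adapted the decomposition to offline data, and theirs is the only earlier analysis of the finite-sample bound that we know. Our Lemma 5 is a performance difference identity of the usual kind (Kakade and Langford, 2002), close to Lemma A.1 of Cheng et al. and Lemma 4 of Geng et al. Our simplification comes from applying it to the last iterate.

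**Pessimistic value iteration.** The version of VI-LCB studied here is due to Rashidinejad et al. (2021). As they do, we unroll a one-step error bound along a comparator policy. Certifying a policy by a value function that lies below its own backup is the monotonicity technique of Sidford et al. (2018). Our handling of rarely sampled pairs follows Xie et al. (2021, Lemma A.1), and it removes the need for a separate missing-mass estimate. We prove the versions of these steps that we need. Li et al. (2024) obtain optimal rates without blending, for a different algorithm and by a leave-one-out analysis.

**Falling back on the behavior policy.** The initialization in Theorem 4 is related to baseline bootstrapping (Laroche et al., 2019; Simão et al., 2020) and to pretraining on the behavior policy and its value (Jelley et al., 2024). We control the cloning error through a divergence between trajectory laws, an idea used by Foster et al. (2024).

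## 3 Background

We first fix the setting (Section 3.1) and then recall the reshaped Bellman operator (Section 3.2).

### 3.1 Setting and Notation

The MDP has $S$ states, $A$ actions, transition kernel $P$, reward function $r\in[0,1]$, discount $\gamma\in[0,1)$, and initial distribution $d_0$. Its horizon is $H=1/(1-\gamma)$. We fix a deterministic optimal policy $\pi^*$, with value functions $V^*$ and $Q^*$, and a bound $V_{\max}\ge\max_sV^*(s)$.

For a stationary policy $\pi$, let $d^\pi$ be the normalized discounted distribution of $(s,a,s')$ starting from $d_0$. We write $f(d)=\mathbb E_{s\sim d}f(s)$ and $Q(s,\pi)=\mathbb E_{a\sim\pi(\cdot|s)}Q(s,a)$.

We use the sampling model of Rashidinejad et al., on which the published analysis rests. The dataset $\mathbb D$ has $N\ge2$ independent tuples $(s,a,r(s,a),s')$, with $(s,a)\sim\mu$ and $s'\sim P(\cdot|s,a)$. Here $\mu$ is the state-action distribution induced by the behavior policy, which we write as $\mu(a|s)$.

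Let $\Omega$ be the support of $\mu$, and write $s\in\Omega$ if $(s,a)\in\Omega$ for some $a$. The behavior policy does not leave its own support, so every successor of a pair in $\Omega$ is a state in $\Omega$. Full support is not assumed. With $0/0=0$, set

$$
C=\max_{s,a}\frac{d^{\pi^*}(s,a)}{\mu(s,a)}\in[1,\infty],
\qquad
M=\max_{(s,a)\in\Omega}\frac1{\mu(s,a)}.
$$

As in the published bound, $\lesssim$ suppresses absolute constants and logarithms. Here these are powers of $\log(2SAHN)$.

**Concentration.** We use two standard inequalities.

- *Hoeffding.* An average of $m$ independent variables, each confined to an interval of length $c$, differs from its mean by more than $x$ with probability at most $2e^{-2mx^2/c^2}$.
- *Chernoff.* If $Y$ is binomial with mean $u$ and $0<\delta\le1$, then $\Pr(Y<(1-\delta)u)\le e^{-\delta^2u/2}$ and $\Pr(Y>(1+\delta)u)\le e^{-\delta^2u/3}$.

### 3.2 The Reshaped Bellman Operator

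Take a heuristic $h$ and a blending factor $\lambda(\cdot)\in[0,1]$, both defined on the states in $\Omega$. Set $h=0$ elsewhere, and put $\lambda(s,s')=\lambda(s')$ if $s,s'\in\Omega$ and $\lambda(s,s')=0$ otherwise. HUBL uses the backup

$$
\mathcal Bf(s,a)=r(s,a)+\gamma\,\mathbb E_{s'|s,a}\big[(1-\lambda(s,s'))f(s')+\lambda(s,s')h(s')\big].
\tag{1}
$$

The map $f\mapsto\mathcal Bf(\cdot,\pi)$ is a monotone contraction. Its fixed point $\tilde V^\pi$ is the value of $\pi$ in the reshaped MDP.

When $\lambda(\cdot)$ is a constant $\lambda$, the reduced discount is $\beta=\gamma(1-\lambda)$ and the reduced horizon is $\tilde H=1/(1-\beta)$. They satisfy

$$
\gamma\lambda H\tilde H=H-\tilde H.
\tag{2}
$$

## 4 VI-LCB with Heuristic Blending

The algorithm uses a constant $\lambda$ and runs for $T=\lceil K\log N\rceil$ rounds. Geng et al. take $K=H$ in their pseudocode and $K=\tilde H$ in their proof. We cover both by allowing any $K\in[\tilde H,H]$. Let $L=2000\log(2(T+1)SAN)$.

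**Step 0: Splitting.** Form disjoint batches $\mathbb D_0,\dots,\mathbb D_T$. The first has $\lceil N/2\rceil$ tuples and each of the others has $n=\lfloor N/(2T)\rfloor$. Let $m_t(s,a)$ count the occurrences of $(s,a)$ in $\mathbb D_t$.

**Step 1: Initializing.** Set $V_0=0$ and $\pi_0(s)\in\arg\max_am_0(s,a)$.

**Step 2: Iterating.** For $t=1,\dots,T$, let $\hat{\mathcal B}_t$ be (1) with the rewards and empirical transitions of $\mathbb D_t$. An unseen pair gets reward zero and an arbitrary transition vector. Compute

$$
b_t=V_{\max}\sqrt{\frac{L}{m_t\vee1}},\qquad
Q_t=\hat{\mathcal B}_tV_{t-1}-b_t,\qquad
V_t(s)=\max\Big\{V_{t-1}(s),\ \max_aQ_t(s,a)\Big\}.
$$

If $V_t(s)>V_{t-1}(s)$, let $\pi_t(s)$ maximize $Q_t(s,\cdot)$. Otherwise keep $\pi_{t-1}$ at $s$. The output is $\hat\pi=\pi_T$.

## 5 Understanding the Guarantee

This section states the results. Their proofs are in Appendices A–D.

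### 5.1 Bias–Regret Decomposition

For a function $g$ on states, let

$$
G^\pi(g)=\gamma H\,\mathbb E_{(s,a,s')\sim d^\pi}\big[\lambda(s,s')g(s')\big].
$$

The bias and regret of Geng et al. are

$$
\mathrm{Bias}=G^{\pi^*}(\tilde V^{\pi^*}-h),\qquad
\mathrm{Regret}(\pi)=\tilde V^{\pi^*}(d_0)-\tilde V^\pi(d_0)+G^\pi(h-\tilde V^\pi).
$$

They write these expectations with the notation "$\mid s,s'\in\Omega$". Their proof uses it to mean restriction to that event without renormalization, and we read it the same way.

**Theorem 1** (Geng et al.'s decomposition). *For all $h$, $\lambda(\cdot)$ and $\pi$,*

$$
\mathrm{Bias}=V^*(d_0)-\tilde V^{\pi^*}(d_0),\qquad
\mathrm{Regret}(\pi)=\tilde V^{\pi^*}(d_0)-V^\pi(d_0).
$$

*In particular, the two terms sum to $V^*(d_0)-V^\pi(d_0)$.*

**Remark.** The function $\tilde V^\pi$ cancels from the regret. This is why we never need the reshaped value of the learned policy.

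### 5.2 Finite-Sample Analysis

From now on, $\lambda\in[0,1]$ is constant and $h=V^\mu$ on $\Omega$, as in the published theorem. That theorem asserts the bias bound (4) below, together with $\mathbb E_{\mathbb D}\mathrm{Regret}(\hat\pi)\lesssim\min\{V_{\max},R\}$, where

$$
\begin{aligned}
R&=\sqrt{\frac{V_{\max}^2(1-\gamma)S}{N(1-\gamma(1-\lambda))^4}}\Big(\sqrt C+\frac{\gamma\lambda}{1-\gamma}\sqrt M\Big)\\
&=V_{\max}\tilde H\sqrt{\frac S{NH}}\Big(\tilde H\sqrt C+(H-\tilde H)\sqrt M\Big).
\end{aligned}
\tag{3}
$$

Define

$$
\varepsilon=V_{\max}\sqrt{\frac{32LT}N},\qquad
\kappa=\max\Big\{1,\ \sqrt{\frac{KH}{S\tilde H^2}}\Big\}.
$$

**Theorem 2.** *The bias satisfies*

$$
\mathrm{Bias}\le\frac{\gamma\lambda}{1-\gamma}\,\mathbb E_{(s,a,s')\sim d^{\pi^*}}\big[(V^*(s')-V^\mu(s'))\,\mathbf 1\{s,s'\in\Omega\}\big].
\tag{4}
$$

*If $C<\infty$, the algorithm of Section 4 satisfies*

$$
\mathbb E_{\mathbb D}\mathrm{Regret}(\hat\pi)\le3\varepsilon\min\Big\{H\sqrt M,\ \ H\sqrt{SC}+(H-\tilde H)\sqrt M\Big\}.
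\tag{5}
$$

*In all cases,*

$$
\mathbb E_{\mathbb D}\mathrm{Regret}(\hat\pi)\lesssim\min\{V_{\max},\ \kappa R\}.
\tag{6}
$$

For $K=\tilde H$, we have $\kappa=1$ exactly when $1+\gamma\lambda/(1-\gamma)\le S$. For example, with $\gamma=0.99$ and $\lambda\le0.1$, the published theorem holds for every MDP with at least 11 states. For $K=H$, the condition has $\sqrt S$ in place of $S$.

Outside this range, the factor $\kappa$ cannot be improved by more than logarithms.

**Proposition 3.** *Fix $S,\gamma,\lambda,K$ with $\kappa>1$, and let $A=2$. For every $N$ such that $n\ge H^2L$, there is an instance on which the algorithm of Section 4 has $\mathbb E_{\mathbb D}\mathrm{Regret}(\hat\pi)\ge\kappa R$.*

To see that this refutes the published bound, fix $S$ and $\lambda>0$, take $N=\lceil H^4\rceil$, and let $\gamma\to1$. The condition on $n$ eventually holds. Since $\tilde H\le1/\lambda$, we have $\kappa\ge\sqrt{\lambda H/S}$, which outgrows every suppressed logarithm.

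The published proof goes wrong in Lemma 15 of Geng et al., where the normalizing constants of two occupancy measures are inverted. That lemma bounds one probability distribution pointwise by $\tilde H/H$ times another, which is impossible when $\tilde H<H$.

**Recovering the published rate.** Let $\hat\mu(\cdot|s)$ be the empirical action distribution at $s$ in $\mathbb D_0$, taken uniform at unseen states. The *warm start* replaces Step 1 by $V_0=h$ and $\pi_0=\hat\mu$. It needs no additional input.

**Theorem 4.** *Run the algorithm with the warm start if $H>2\tilde H$, and unchanged otherwise. Then, for all parameter values, (4) holds and*

$$
\mathbb E_{\mathbb D}\mathrm{Regret}(\hat\pi)\lesssim\min\{V_{\max},R\}.
$$

## 6 Conclusion

The guarantee for HUBL follows from two properties of the last value iterate. It lies below its own backup under the learned policy, and it nearly dominates the reshaped value of each policy that the data cover. These properties give the published theorem wherever $\kappa=1$ and the necessary correction elsewhere. They also suggest the repair, which is to start the iteration at the heuristic so that it can never fall below it.

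## A Extended Results for Theorem 1

### A.1 Technical Lemma

**Lemma 5.** *For every policy $\pi$ and every function $f$ on states,*

$$
f(d_0)-V^\pi(d_0)=H\,\mathbb E_{d^\pi}\big[f(s)-\mathcal Bf(s,\pi)\big]+G^\pi(h-f).
$$

*Proof.* By telescoping, the left side equals $H\,\mathbb E_{d^\pi}[f(s)-r(s,a)-\gamma f(s')]$. Substitute (1). ∎

### A.2 Proof of Theorem 1

Taking $f=\tilde V^\pi$ in Lemma 5 gives $G^\pi(h-\tilde V^\pi)=\tilde V^\pi(d_0)-V^\pi(d_0)$. Insert this into the definition of the regret, and insert its instance for $\pi^*$ into the definition of the bias. ∎

## B Extended Results for Theorem 2

Since $0\le h\le V^*$, definition (1) gives

$$
0\le f\le V^*\quad\Longrightarrow\quad0\le\mathcal Bf(s,a)\le Q^*(s,a)\le V^*(s).
\tag{7}
$$

Iterating from $f=0$ shows that $0\le\tilde V^\pi\le V^*$ for every $\pi$.

### B.1 Technical Lemmas

The next two lemmas apply to any initialization in which $V_0$ is nonrandom and

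$$
0\le V_0\le V^*,\qquad V_0\le\mathcal BV_0(\cdot,\pi_0).
\tag{8}
$$

The choice $V_0=0$ qualifies, whatever $\pi_0$ is.

**Lemma 6** (One-step bounds). *With probability at least $1-1/N$, the following hold for all $t=1,\dots,T$:*

*(a) $Q_t(s,a)\le\mathcal BV_{t-1}(s,a)$ for all $(s,a)$;*

*(b) $V_t(s)\ge\mathcal BV_{t-1}(s,a)-\varepsilon/\sqrt{\mu(s,a)}$ for all $(s,a)\in\Omega$.*

*Proof.* Condition on the rounds before $t$, and suppose (a) held in all of them. Then $0\le V_{t-1}\le V^*$ by (7), and $\mathbb D_t$ is a fresh sample. Fix $(s,a)$ and omit it from the notation.

Given $m_t\ge1$, the backup $\hat{\mathcal B}_tV_{t-1}$ is an average of $m_t$ independent variables. Each has mean $\mathcal BV_{t-1}$ and lies in an interval of length $V_{\max}$. By Hoeffding's inequality, $|\hat{\mathcal B}_tV_{t-1}-\mathcal BV_{t-1}|\le b_t$ except with probability $2e^{-2L}$. If $m_t=0$, the same inequality is certain, because both backups lie in $[0,V_{\max}]$. Thus

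$$
\mathcal BV_{t-1}-2b_t\le Q_t\le\mathcal BV_{t-1},
$$

which contains (a).

If $N\mu\le32LT$, the right side of (b) is nonpositive, so (b) holds. Otherwise $n\ge N/(4T)$ and $n\mu\ge8L$. By Chernoff's inequality, $m_t\ge n\mu/2\ge N\mu/(8T)$ except with probability $e^{-L}$. Then $2b_t\le\varepsilon/\sqrt\mu$, and (b) follows from $V_t(s)\ge Q_t(s,a)$.

The first failure therefore occurs in round $t$ with probability at most $3SAe^{-L}$. Finally, $3TSAe^{-L}\le1/N$. ∎

**Lemma 7** (The last iterate). *Suppose $C<\infty$, and let $W=\min\{\tilde H\sqrt M,\ H\sqrt{SC}\}$. On the event of Lemma 6,*

$$
\mathrm{Regret}(\hat\pi)\le2\varepsilon W+G^{\hat\pi}(h-V_T),
\qquad\text{and}\qquad
h-V_T\le2\varepsilon\tilde H\sqrt M\ \text{ on }\Omega.
$$

*Proof.* We first bound $V_T$ from above. The iterates are nondecreasing and $\mathcal B$ is monotone. If state $s$ was last updated in round $t$, then (a) gives

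$$
V_T(s)=Q_t(s,\hat\pi)\le\mathcal BV_{t-1}(s,\hat\pi)\le\mathcal BV_T(s,\hat\pi).
$$

If $s$ was never updated, (8) gives the same conclusion. Lemma 5 with $f=V_T$ now yields

$$
V_T(d_0)-V^{\hat\pi}(d_0)\le G^{\hat\pi}(h-V_T).
\tag{9}
$$

We next bound $V_T$ from below. Let $\pi$ be a policy whose trajectories from an initial distribution $d$ use only pairs in $\Omega$. Along them $\lambda(s,s')=\lambda$. At each visited state, subtracting (b) from the Bellman equation for $\tilde V^\pi$ gives

$$
(\tilde V^\pi-V_t)(s)\le\mathbb E_{a\sim\pi,\,s'}\Big[\frac{\varepsilon}{\sqrt{\mu(s,a)}}+\beta\,(\tilde V^\pi-V_{t-1})(s')\Big].
$$

Unroll this for $T$ steps. The remainder is at most $\beta^TV_{\max}\le V_{\max}/N\le\varepsilon$, so

$$
(\tilde V^\pi-V_T)(d)\le2\varepsilon\sum_{k=0}^{T-1}\beta^k\,\mathbb E_\pi\big[\mu(s_k,a_k)^{-1/2}\big]\le2\varepsilon\tilde H\sqrt M.
\tag{10}
$$

Apply (10) to the behavior policy, started at any $s\in\Omega$. Since $\mathcal Bh=r+\gamma Ph$, the function $h=V^\mu$ solves that policy's reshaped Bellman equation on $\Omega$. Hence $\tilde V^\mu=h$ there, which proves the second claim.

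Since $C<\infty$, we may also apply (10) to $\pi^*$ started from $d_0$. (If $\gamma=0$, only time zero enters the argument.) By $\beta\le\gamma$ and Jensen's inequality, the sum in (10) is at most

$$
H\,\mathbb E_{d^{\pi^*}}\big[\mu^{-1/2}\big]\le H\Big(\sum_s\frac{d^{\pi^*}(s,\pi^*(s))}{\mu(s,\pi^*(s))}\Big)^{1/2}\le H\sqrt{SC}.
$$

Thus $(\tilde V^{\pi^*}-V_T)(d_0)\le2\varepsilon W$. Adding (9) and using Theorem 1 proves the first claim. ∎

### B.2 Proof of Theorem 2

**Bias component.** Since $\tilde V^{\pi^*}\le V^*$, we have $\mathrm{Bias}\le G^{\pi^*}(V^*-h)$. This is (4).

**Regret component.** By Theorem 1, every policy has regret at most $V_{\max}$. This settles the case $C=\infty$, so assume $C<\infty$.

The functional $G^{\hat\pi}$ puts nonnegative weights of total mass at most $\gamma\lambda H$ on states in $\Omega$, and no weight elsewhere. This holds whether or not $\hat\pi$ leaves $\Omega$. On the event of Lemma 6, Lemma 7 and (2) therefore give

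$$
\mathrm{Regret}(\hat\pi)\le2\varepsilon\big(W+(H-\tilde H)\sqrt M\big).
$$

The complementary event adds at most $V_{\max}/N\le\varepsilon W$ to the expectation. This proves (5).

It remains to compare (5) with (3), using $\varepsilon\lesssim V_{\max}\sqrt{K/N}$.

If $H\le2\tilde H$, then $\sqrt K\le2\tilde H/\sqrt H$ and $H\sqrt{SC}\le2\tilde H\sqrt{SC}$. The second entry of the minimum in (5) then gives a bound $\lesssim R$.

If $H>2\tilde H$, then

$$
R\ge\tfrac12V_{\max}\tilde H\sqrt{SHM/N}.
\tag{11}
$$

The first entry then gives a bound $\lesssim V_{\max}H\sqrt{KM/N}\le2\kappa R$. This proves (6). ∎

## C Proof of Proposition 3

Make every state absorbing. Concentrate $d_0$ and $\mu$ on one state, and give the other states zero reward. Let $\Delta=\frac H2\sqrt{L/n}\le\frac12$. The supported state has two actions:

- $a_+$ has reward $1$ and behavior probability $1/4$;
- $a_-$ has reward $1-\Delta$ and behavior probability $3/4$.

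Take $V_{\max}=H$. Then $C=M=4$, and (3) gives $\kappa R=2H^2\sqrt{K/N}$.

At the supported state, $\tilde V^\pi=\tilde H\,(r(s,\pi)+\gamma\lambda h)$. Hence $\tilde V^{\pi^*}\ge\tilde V^\mu=h=H(1-3\Delta/4)$. By Theorem 1, playing $a_-$ has regret at least $H\Delta/4$, and playing $a_+$ has regret at least $-3H\Delta/4$.

Every batch has at least $n\ge L$ tuples. By Hoeffding's inequality, the frequency of $a_+$ lies in $[1/6,1/3]$ in all batches, except with probability at most $2(T+1)e^{-L/72}\le1/8$. On this event $\pi_0$ plays $a_-$. In each round, the two empirical backups differ by exactly $\Delta$, whereas

$$
b_t(a_+)-b_t(a_-)\ge\big(\sqrt3-\sqrt{3/2}\big)H\sqrt{L/n}>\Delta.
$$

So $a_+$ is never selected. Using $n\le N/(2T)$, $T\ge K$ and $L\ge2000$, we obtain

$$
\mathbb E_{\mathbb D}\mathrm{Regret}(\hat\pi)\ge\frac78\cdot\frac{H\Delta}4-\frac18\cdot\frac{3H\Delta}4=\frac{H^2}{16}\sqrt{\frac Ln}\ge2H^2\sqrt{\frac KN}=\kappa R.\qquad∎
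$$

## D Extended Results for Theorem 4

The warm start makes the term $G(h-V_T)$ in Lemma 7 nonpositive. Its cost is the error from estimating the behavior policy, which we bound first.

### D.1 Technical Lemma

**Lemma 8.** *If $|\pi'(a|s)-\pi(a|s)|\le\eta\,\pi(a|s)$ for all $s,a$, then $V^\pi(d_0)-V^{\pi'}(d_0)\le2V_{\max}\eta\sqrt H$.*

*Proof.* Assume $H\eta^2\le1/2$, since otherwise the bound is at least $V_{\max}$. Run $\pi$ for an independent number $\tau\ge1$ of steps, where $\Pr(\tau>k)=\gamma^k$. With $r_k=r(s_k,a_k)$, let

$$
X=\sum_{k<\tau}r_k,\qquad Z=\prod_{k<\tau}\frac{\pi'(a_k|s_k)}{\pi(a_k|s_k)}.
$$

Then $V^\pi(d_0)-V^{\pi'}(d_0)=\mathbb E[X(1-Z)]$.

We have $X^2\le2\sum_{k<\tau}r_k\sum_{k\le j<\tau}r_j$. Given $\tau>k$ and the trajectory through $(s_k,a_k)$, the inner sum has mean $Q^\pi(s_k,a_k)\le V_{\max}$. Hence $\mathbb EX^2\le2V_{\max}^2$.

Each factor of $Z$ has conditional mean $1$ and conditional second moment at most $1+\eta^2$. Hence

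$$
\mathbb E(1-Z)^2\le\mathbb E(1+\eta^2)^\tau-1=\frac{\eta^2}{1-\gamma-\gamma\eta^2}\le2H\eta^2.
$$

The Cauchy–Schwarz inequality completes the proof. ∎

### D.2 Proof of Theorem 4

The bias bound and the bound $\mathrm{Regret}\le V_{\max}$ do not depend on the algorithm. Appendix B.2 gives the rate $R$ when $H\le2\tilde H$. So assume $H>2\tilde H$ and $C<\infty$, and take $\mu(\cdot|s)$ to be uniform outside $\Omega$.

Let $\pi^\circ$ be the output of the same run started from $(V_0,\pi_0)=(h,\mu)$. This initialization satisfies (8), because $h=\mathcal Bh(\cdot,\mu)$ on $\Omega$ and $h=0$ elsewhere. Since $V_T\ge h$, Lemma 7 gives, with probability at least $1-1/N$,

$$
\mathrm{Regret}(\pi^\circ)\le2\varepsilon\tilde H\sqrt M.
$$

The value iterates do not depend on $\pi_0$. So $\hat\pi$ and $\pi^\circ$ agree at every updated state, and elsewhere they equal $\hat\mu$ and $\mu$ respectively.

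Put $\delta=\sqrt{6LM/N}$, and suppose first that $\delta\le1/2$. By Chernoff's inequality, every $m_0(s,a)$ is within a factor $1\pm\delta$ of its mean, except with probability $2SAe^{-L}\le1/N$. On that event $|\hat\mu(a|s)-\mu(a|s)|\le4\delta\,\mu(a|s)$ for all $s,a$. Lemma 8, applied to the realized policies, gives

$$
V^{\pi^\circ}(d_0)-V^{\hat\pi}(d_0)\le8V_{\max}\delta\sqrt H.
$$

If $\delta>1/2$, this inequality is trivial.

Add the two estimates using Theorem 1, and account for both failure events. Since $K\le H$,

$$
\mathbb E_{\mathbb D}\mathrm{Regret}(\hat\pi)\le2\varepsilon\tilde H\sqrt M+8V_{\max}\delta\sqrt H+\frac{2V_{\max}}N\lesssim V_{\max}\tilde H\sqrt{\frac{HM}N}.
$$

By (11), the last expression is at most $2R$. ∎

## E Limitations

Like the published finite-sample analysis, ours assumes a tabular MDP, independent samples, a constant blending factor, and the exact heuristic $h=V^\mu$. Proposition 3 concerns the algorithm of Section 4 and is not a minimax lower bound. The warm start may return a policy that randomizes at the states it never updates.
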